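# A leave-one-out proof of convergence for the smoothing spline Monte Carlo algorithm for pricing American options

Claude

*Autonomous unpublished manuscript*

**Abstract**

The price of an American option in discrete time is determined by its continuation values. Kohler (2006) estimated these by smoothing splines fitted to simulated paths, and used empirical process theory to prove universal consistency and a rate of convergence. We derive both results, for the same estimate, from one elementary inequality. It rests on deleting a single observation and on a bound for the total influence of the observations which is valid for every configuration of design points. The argument also gives convergence in expectation and removes the logarithmic factor from the rate.

*AMS classification:* Primary 91G60, 60G40; secondary 65C05, 62G08.

*Key words and phrases:* American options, consistency, leave-one-out, leverage, rate of convergence, regression based Monte Carlo methods, smoothing spline.

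## 1 Introduction

The holder of an American option decides when to exercise it. If exercise is possible at the dates $0,\ldots,T$, the price is

$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},$$

where $X_0,\ldots,X_T$ is a Markov process describing the market, $f_t$ is the discounted payoff and $\tau$ ranges over the stopping times with values in $\{0,\ldots,T\}$. Throughout, the process takes values in $I=[-A,A]^d$ and $|f_t|\le L$.

The continuation values are given by $q_T=0$ and

$$q_t(x)=\mathbf E\big\{\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\,\big|\,X_t=x\big\}\qquad(t<T).\tag{1}$$

For nonnegative payoffs it is optimal to exercise as soon as $f_t(X_t)\ge q_t(X_t)$, so pricing reduces to computing the $q_t$. Our results use only (1) and need no sign condition.

Regression based Monte Carlo methods solve (1) backwards in time, replacing each conditional expectation by a fit to simulated data (Tsitsiklis and Van Roy (1999); see also Longstaff and Schwartz (2001)). Kohler (2006) used smoothing splines whose order and smoothing parameter are selected from the data. He proved that the estimates are always consistent, and that they adapt to the Sobolev smoothness of the $q_t$. His two proofs take nine and seven steps. They rely on quoted results about measurement errors, covering numbers and uniform deviations of empirical means.

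This article gives one short proof of both theorems. Given the estimate at time $t+1$, the data at time $t$ form an ordinary regression sample. The expected risk of the spline then equals its expected leave-one-out error. That error exceeds the training error by at most a multiple of the average leverage, and we bound the leverages by comparing with polynomials on small cubes. The tools are Taylor's formula and the inequalities of Cauchy–Schwarz and Jensen.

Section 2 defines the estimates, states the theorems and discusses earlier work. Section 3 contains the proofs.

## 2 Main results

### 2.1 Smoothing spline regression estimates

Let $k$ be an integer with $2k>d$. The roughness of a function may be measured over $\Omega=I$ or, as for thin plate splines, over $\Omega=\mathbb R^d$. Everything below holds for either choice. Let $W^k$ be the space of continuous functions on $\Omega$ whose weak derivatives of order $k$ are square integrable, and put

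$$|D^kf|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,|\partial^\alpha f|^2,\qquad J_k^2(f)=\int_\Omega|D^kf|^2\,dx.$$

For data $(X_1,Y_1),\ldots,(X_N,Y_N)$ in $I\times[-L,L]$ and $\lambda\ge0$, the smoothing spline and its truncation are

$$\tilde m_{N,(k,\lambda)}\in\arg\min_{f\in W^k}\Big(\frac1N\sum_{i=1}^N|f(X_i)-Y_i|^2+\lambda J_k^2(f)\Big),\qquad m_{N,(k,\lambda)}=T_L\tilde m_{N,(k,\lambda)},\tag{2}$$

where $T_Lz=\max\{-L,\min\{L,z\}\}$. For the existence and computation of minimizers see Wahba (1990). We do not need uniqueness: any fixed measurable rule for selecting a minimizer will do.

### 2.2 Smoothing spline estimates of the continuation values

We recall Kohler's algorithm. Fix an integer $K>d/2$, let $n\ge2$, and set

$$\mathcal P_n=\{\lceil d/2\rceil,\ldots,K\}\times\{i/n: i=0,1,\ldots,n^2\}.$$

Put $q_{n,T}=0$. For $t=T-1,\ldots,0$, simulate $n$ independent copies $(X^{(t)}_{i,s})_{s=0,\ldots,T}$ of the process, independently of all paths used before, and form the pairs

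$$\Big(X^{(t)}_{i,t},\ \max\big\{f_{t+1}(X^{(t)}_{i,t+1}),\,q_{n,t+1}(X^{(t)}_{i,t+1})\big\}\Big)\qquad(i=1,\ldots,n).\tag{3}$$

The first $n_l=\lceil n/2\rceil$ pairs are the learning sample and the others are the testing sample. For each $(k,\lambda)\in\mathcal P_n$ compute the truncated spline (2) from the learning sample. Then $q_{n,t}$ is a candidate with the smallest mean squared error on the testing sample.

For even $d$, the set $\mathcal P_n$ formally contains the order $k=d/2$. This order is excluded by the standing assumption $2k>d$ in Section 2.1 of Kohler (2006), and (2) defines no estimate for it (see Remark 2). These candidates may be omitted, or replaced by any estimates that depend only on the learning sample and are bounded by $L$. The proofs are the same in each case.

### 2.3 Consistency and rate of convergence

Write $\|\cdot\|_t$ for the norm of $L_2(\mathbf P_{X_t})$. The following statements contain Theorems 1 and 2 of Kohler (2006).

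**Theorem 1.** *For every Markov process with values in $[-A,A]^d$, all payoffs with $|f_t|\le L$ and every $t\in\{0,\ldots,T\}$,*

$$\mathbf E\|q_{n,t}-q_t\|_t^2\to0\qquad(n\to\infty).$$

*In particular, $\|q_{n,t}-q_t\|_t^2\to0$ in probability.*

**Theorem 2.** *Suppose in addition that, for some integer $k^*$ with $d/2<k^*\le K$ and some $C>0$,*

$$q_t\in W^{k^*}\quad\text{and}\quad J^2_{k^*}(q_t)\le C\qquad(t=0,\ldots,T-1).$$

*Then there are constants $c=c(A,L,d,k^*,T)$ and $n_0=n_0(C,d,K)$ such that, for all $t$ and all $n\ge n_0$,*

$$\mathbf E\|q_{n,t}-q_t\|_t^2\le c\,C^{\frac d{2k^*+d}}\,n^{-\frac{2k^*}{2k^*+d}}.\tag{4}$$

*In particular, for every $\eta>0$,*

$$\mathbf P\Big\{\|q_{n,t}-q_t\|_t^2>\eta\,C^{\frac d{2k^*+d}}\Big(\frac{\log n}n\Big)^{\frac{2k^*}{2k^*+d}}\Big\}\to0\qquad(n\to\infty).\tag{5}$$

**Remark 1.** Kohler's rate theorem asserts (5) for some $\eta>0$. The power of $n$ in (4) is the minimax rate for regression with this smoothness (Stone (1982)). Neither theorem requires $X_t$ to have a density.

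**Remark 2.** The standing assumption $2k>d$ cannot be relaxed to $2k=d$. We include the reason, although the proofs do not use it.

Let $2k=d$. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The smooth bump $\varphi(x)=\psi(R^{-1}\log(\rho/|x-z|))$ equals $1$ at $z$, vanishes for $|x-z|\ge\rho$, and has $J_k^2(\varphi)=O(1/R)$ as $R\to\infty$. For distinct design points and $\lambda>0$, the infimum in (2) is therefore zero. It is attained only if a polynomial of degree less than $k$ interpolates the data.

No other estimate computed from the pairs (3) satisfies (5) in general when $k^*=d/2$. Choose bumps $\varphi_j$ with centres $z_j$, disjoint supports in $I$ and $J_k^2(\varphi_j)\le2^{-j}$. Let $T=1$ and $X_1=X_0$, let $\mathbf P\{X_0=z_j\}$ be proportional to $j^{-9/8}$, and let

$$f_1=\sum_{j\ge1}\sigma_j\,j^{-1/16}\varphi_j,\qquad\sigma_j\in\{0,1\}.$$

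Then $q_0=f_1$ is continuous and $J_k^2(q_0)\le1$. Draw the $\sigma_j$ by independent fair coin tosses. Flipping $\sigma_j$ at all unobserved $z_j$ leaves the data unchanged. So with probability at least $1/2$ the squared error is at least

$$\frac14\sum_{j>n}\mathbf P\{X_0=z_j\}\,j^{-1/8}\ge \mathrm{const}\cdot n^{-1/4}.$$

By dominated convergence, there is a fixed sequence $(\sigma_j)$ for which the probability of so large an error does not tend to zero. This rules out the rate $(\log n/n)^{1/2}$.

### 2.4 Discussion of related results

The algorithm, and the theorems in their in-probability form, are due to Kohler (2006). We know of no other proof for this algorithm. The device of conditioning on the later time steps, used in Lemma 4, is taken from Egloff, Kohler and Todorovic (2007), who build on Egloff (2005). Lemma 2 is a standard bound for splitting the sample; compare Chapter 7 of Györfi et al. (2002).

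The closest work in method is that of Mourtada, Vaškevičius and Zhivotovskiy (2021, Theorem 1). Following Forster and Warmuth (2002), they use leave-one-out to remove the logarithm from the risk bound for truncated linear least squares. The same authors (2023, Section 3.3) treat ridge-type estimates. The proof of Lemma 1 is their argument, written in variational form so that it applies to a penalty with a null space and to any choice of minimizer. For splines, the underlying leave-one-out identity goes back to Craven and Wahba (1979).

For penalties given by a full Hilbert space norm, rates without logarithms are known. Steinwart, Hush and Scovel (2009) obtain them by empirical process methods, and Della Vecchia and Filipović (2025) apply that result to American options. Mourtada and Rosasco (2022) give an elementary analysis of ridge regression by exchangeability and operator convexity. They assume a well-specified model and a penalty without null space, neither of which is available here, and their bound leaves an effective dimension to be estimated.

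The step we add is Lemma 3, which bounds the sum of the leverages directly, for arbitrary points and with the polynomials unpenalized. Its order $\lambda^{-d/(2k)}$ is familiar from eigenvalue estimates for quasi-uniform designs (Utreras (1988)), but the proof below needs no eigenvalues. Approximating Sobolev functions by piecewise polynomials is classical (Birman and Solomyak (1967)), and the variational view of leverages appears in Pauwels, Bach and Vert (2018).

## 3 Proofs

### 3.1 Regression estimation with a bounded dependent variable

In this subsection $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are independent and identically distributed in $I\times[-L,L]$. Let $m(x)=\mathbf E\{Y\mid X=x\}$, and let $\|\cdot\|$ be the norm of $L_2(\mathbf P_X)$. For every $g$ that is bounded and measurable on $I$,

$$\mathbf E|g(X)-Y|^2=\|g-m\|^2+\sigma^2,\qquad\text{where }\sigma^2=\mathbf E|m(X)-Y|^2.\tag{6}$$

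**Lemma 1.** *Let $2k>d$ and $0<\lambda\le1$. For every $g\in W^k$,*

$$\mathbf E\|m_{N,(k,\lambda)}-m\|^2\le\|g-m\|^2+\lambda J_k^2(g)+\frac{8c_1L^2\lambda^{-d/(2k)}}N,$$

*where $c_1$ depends only on $A$, $d$ and $k$.*

**Proof.** Take $N+1$ observations and put

$$F(f)=\sum_{j=1}^{N+1}|f(X_j)-Y_j|^2+N\lambda J_k^2(f),\qquad Q(f)=\sum_{j=1}^{N+1}f(X_j)^2+N\lambda J_k^2(f).$$

The deterministic Lemma 3 below supplies numbers $h_i\ge0$ such that

$$f(X_i)^2\le h_i\,Q(f)\quad(f\in W^k),\qquad\sum_{i=1}^{N+1}h_i\le c_1\lambda^{-d/(2k)}.\tag{7}$$

Let $v$ minimize $F$; it is a smoothing spline for all $N+1$ observations. Let $u_i$ be the untruncated spline (2) computed without the $i$-th observation, so that $u_i$ minimizes $F(f)-|f(X_i)-Y_i|^2$.

Fix $i$ and write $w=u_i-v$ and $r=u_i(X_i)-Y_i$. Since $v$ minimizes $F$, we have $F(v+sw)=F(v)+s^2Q(w)$ for all real $s$. Hence the function

$$s\mapsto F(v)+s^2Q(w)-|v(X_i)+sw(X_i)-Y_i|^2$$

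is minimal at $s=1$. Its derivative vanishes there, which means $Q(w)=r\,w(X_i)$. By (7), $w(X_i)^2\le h_i\,r\,w(X_i)$, and so $|w(X_i)|\le h_i|r|$.

The truncated residual $a_i=|T_Lu_i(X_i)-Y_i|$ is at most $\min\{|r|,2L\}$. If $h_i\le1$, then

$$|v(X_i)-Y_i|=|r-w(X_i)|\ge(1-h_i)a_i.$$

Squaring and using $(1-h_i)^2\ge1-2h_i$ gives

$$a_i^2\le|v(X_i)-Y_i|^2+8L^2h_i.$$

This also holds if $h_i>1$, because $a_i\le2L$. Summing over $i$ and using $F(v)\le F(g)$, we obtain

$$\sum_{i=1}^{N+1}a_i^2\le F(g)+8c_1L^2\lambda^{-d/(2k)}.\tag{8}$$

Now $T_Lu_i$ is distributed as $m_{N,(k,\lambda)}$ and is independent of $(X_i,Y_i)$. Thus (6) gives

$$\mathbf Ea_i^2=\mathbf E\|m_{N,(k,\lambda)}-m\|^2+\sigma^2,\qquad\mathbf EF(g)=(N+1)\big(\|g-m\|^2+\sigma^2\big)+N\lambda J_k^2(g).$$

Take expectations in (8) and divide by $N+1$. □

The next lemma accounts for the choice of the parameters.

**Lemma 2.** *Let $(g_p)_{p\in\mathcal P}$ be a finite family of fixed measurable functions $I\to[-L,L]$, and let $\hat p$ minimize $\sum_{i=1}^N|g_p(X_i)-Y_i|^2$. Then, for every $p\in\mathcal P$,*

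$$\mathbf E\|g_{\hat p}-m\|^2\le2\|g_p-m\|^2+\frac{64L^2\log|\mathcal P|}N.$$

**Proof.** Put $r_p=\|g_p-m\|^2$ and

$$Z_p=|g_p(X)-Y|^2-|m(X)-Y|^2=\big(g_p(X)-m(X)\big)\big(g_p(X)+m(X)-2Y\big).$$

Then $|Z_p|\le4L^2$, $\mathbf EZ_p=r_p$ and $\mathbf EZ_p^2\le16L^2r_p$. Let $\theta=1/(32L^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbf Ee^{-\theta Z_p}\le1-\theta r_p/2\le e^{-\theta r_p/2}.$$

Let $\bar Z_p$ be the mean of $Z_p$ over the sample. By independence,

$$\mathbf Ee^{N\theta(r_{\hat p}/2-\bar Z_{\hat p})}\le\sum_{p\in\mathcal P}\mathbf Ee^{N\theta(r_p/2-\bar Z_p)}\le|\mathcal P|.$$

Jensen's inequality yields $\mathbf Er_{\hat p}\le2\,\mathbf E\bar Z_{\hat p}+2\log|\mathcal P|/(N\theta)$. Finally, $\bar Z_{\hat p}\le\bar Z_p$ and $\mathbf E\bar Z_p=r_p$. □

### 3.2 Auxiliary results

We use the following textbook form of Taylor's formula (Brenner and Scott (2008), Section 4.3). If $2k>d$, $f\in W^k$ and $B\subseteq I$ is a closed cube of side $\rho$, then some polynomial $p$ of degree less than $k$ satisfies

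$$\sup_B|f-p|\le2d^{k/2}\rho^{k-d/2}J_k(f).\tag{9}$$

To see this for smooth $f$, let $p$ be the average over $y\in B$ of the Taylor polynomials of degree $k-1$ at $y$. The integral form of the remainder gives, for $x\in B$,

$$|f(x)-p(x)|\le(\sqrt d\,\rho)^k\int_0^1s^{k-1}\Big(\rho^{-d}\int_B|D^kf|(x+s(y-x))\,dy\Big)ds.$$

The bracket is the mean of $|D^kf|$ over a subcube of $B$ of side $s\rho$. By Cauchy–Schwarz it is at most $(s\rho)^{-d/2}(\int_B|D^kf|^2)^{1/2}$. Since $\int_0^1s^{k-1-d/2}ds\le2$, this proves (9). The general case follows by approximating $f$ on $B$ with smooth functions, uniformly and in the Sobolev seminorm.

**Lemma 3.** *Let $2k>d$, $0<\lambda\le1$, $N\ge1$ and $x_1,\ldots,x_{N+1}\in I$. There are numbers $h_i\ge0$ such that*

$$f(x_i)^2\le h_i\Big(\sum_{j=1}^{N+1}f(x_j)^2+N\lambda J_k^2(f)\Big)\quad(f\in W^k),\qquad\sum_{i=1}^{N+1}h_i\le c_1\lambda^{-d/(2k)},$$

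*where $c_1$ depends only on $A$, $d$ and $k$.*

**Proof.** Partition $I$ into $M^d$ cubes of equal side, where $M=\lceil\lambda^{-1/(2k)}\rceil$. By (9), on each cube every $f\in W^k$ is within $\varepsilon J_k(f)$ of a polynomial of degree less than $k$, where

$$\varepsilon^2=c_0M^{d-2k}\le c_0\lambda M^d,\qquad c_0=4d^k(2A)^{2k-d}.$$

Fix a cube containing $\nu\ge1$ of the points, counted with multiplicity. Identify a function with the vector of its values at these points, and let $|\cdot|_2$ be the Euclidean norm of $\mathbb R^\nu$. Let $\Pi$ be the orthogonal projection onto the subspace given by the polynomials of degree less than $k$. Its diagonal entries $\pi_i=|\Pi e_i|_2^2$ add up to its rank, which is at most $l=\binom{d+k-1}d$. For every such polynomial $p$ and every $x_i$ in the cube,

$$|p(x_i)|=|\langle p,\Pi e_i\rangle|\le\sqrt{\pi_i}\,|p|_2.$$

The choice $p=1$ shows that $1\le\sqrt{\pi_i\nu}$. Taking for $p$ the polynomial that approximates $f$, we get

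$$|f(x_i)|\le\varepsilon J_k(f)+\sqrt{\pi_i}\big(|f|_2+\sqrt\nu\,\varepsilon J_k(f)\big)\le\sqrt{\pi_i}\big(|f|_2+2\sqrt\nu\,\varepsilon J_k(f)\big).$$

By Cauchy–Schwarz, the first assertion therefore holds with

$$h_i=\pi_i\Big(1+\frac{4\nu\varepsilon^2}{N\lambda}\Big).$$

Sum first within each cube and then over the cubes. The numbers $\nu$ add up to $N+1\le2N$, so

$$\sum_{i=1}^{N+1}h_i\le l\Big(M^d+\frac{8\varepsilon^2}\lambda\Big)\le l(1+8c_0)M^d\le2^d\,l(1+8c_0)\,\lambda^{-d/(2k)}.\qquad□$$

We now return to the pricing algorithm and write $e_{n,t}=\mathbf E\|q_{n,t}-q_t\|_t^2$. Both theorems follow from the next inequality and $e_{n,T}=0$.

**Lemma 4.** *Let $t<T$, and let $(k,\lambda)\in\mathcal P_n$ satisfy $2k>d$ and $0<\lambda\le1$. For every $g\in W^k$,*

$$e_{n,t}\le10\,e_{n,t+1}+8\|g-q_t\|_t^2+4\lambda J_k^2(g)+c_2\,\frac{\lambda^{-d/(2k)}+\log|\mathcal P_n|}n,\tag{10}$$

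*where $c_2$ depends only on $A$, $L$, $d$ and $k$.*

**Proof.** Let $\mathbf E^*$ denote expectation given the paths used at the times after $t$. Under this conditioning $q_{n,t+1}$ is a fixed function. The pairs (3) are then independent and identically distributed in $I\times[-L,L]$, with regression function

$$m(x)=\mathbf E^*\big\{\max\{f_{t+1}(X_{t+1}),q_{n,t+1}(X_{t+1})\}\,\big|\,X_t=x\big\}.$$

Here $(X_t,X_{t+1})$ is independent of the simulated paths. Since $|\max\{a,b\}-\max\{a,b'\}|\le|b-b'|$, equation (1) and Jensen's inequality give

$$\|m-q_t\|_t^2\le\Delta,\qquad\text{where }\Delta=\|q_{n,t+1}-q_{t+1}\|_{t+1}^2.$$

Apply Lemma 2 to the testing sample, given the learning sample, and then apply Lemma 1 to the candidate $(k,\lambda)$. This yields

$$\mathbf E^*\|q_{n,t}-m\|_t^2\le2\|g-m\|_t^2+2\lambda J_k^2(g)+\frac{16c_1L^2\lambda^{-d/(2k)}}{n_l}+\frac{64L^2\log|\mathcal P_n|}{n-n_l}.$$

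Combine this with

$$\|q_{n,t}-q_t\|_t^2\le2\|q_{n,t}-m\|_t^2+2\Delta,\qquad\|g-m\|_t^2\le2\|g-q_t\|_t^2+2\Delta,$$

and take expectations. As $\mathbf E\Delta=e_{n,t+1}$ and both sample sizes are at least $n/3$, we obtain (10). □

### 3.3 Proof of Theorem 1

In (10) take $k=K$, $\lambda=1/n$ and any $g\in C_c^\infty(\mathbb R^d)$. The last two terms tend to zero, because $d/(2K)<1$ and $|\mathcal P_n|\le K(n^2+1)$. Hence

$$\limsup_{n\to\infty}e_{n,t}\le10\limsup_{n\to\infty}e_{n,t+1}+8\|g-q_t\|_t^2.$$

The space $C_c^\infty(\mathbb R^d)$ is dense in $L_2(\mu)$ for every Borel probability measure $\mu$ on $\mathbb R^d$, so the last term can be made arbitrarily small. Backward induction from $e_{n,T}=0$ gives $e_{n,t}\to0$ for all $t$. Convergence in probability follows from Markov's inequality. □

### 3.4 Proof of Theorem 2

Write $k=k^*$ and put

$$\bar\lambda=(Cn)^{-\frac{2k}{2k+d}},\qquad\delta_n=C^{\frac d{2k+d}}\,n^{-\frac{2k}{2k+d}}=C\bar\lambda=\frac{\bar\lambda^{-d/(2k)}}n.$$

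For $n\ge n_0(C,d,K)$ we have $1/n\le\bar\lambda\le1$ and $\log|\mathcal P_n|\le n\delta_n$. Then $\lambda=\lceil n\bar\lambda\rceil/n$ satisfies $(k,\lambda)\in\mathcal P_n$ and $\bar\lambda\le\lambda\le\min\{2\bar\lambda,1\}$. With $g=q_t$, inequality (10) becomes

$$e_{n,t}\le10\,e_{n,t+1}+(8+2c_2)\,\delta_n.$$

Since $e_{n,T}=0$, it follows that $e_{n,t}\le10^T(8+2c_2)\delta_n$, which is (4). By Markov's inequality, the probability in (5) is at most $c\,\eta^{-1}(\log n)^{-2k/(2k+d)}$, which tends to zero. □
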